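# HOW LARGE MUST A GUIDE BE? THE SIZE–COST TRADE-OFF FOR CONDITIONING ARBITRARY MARKOV GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rows that satisfy a rare constraint can be generated by freezing an unconditional model and training a small guide to steer it. Doob's $h$-transform shows that a perfect guide exists, but says nothing about its size. We determine the trade-off between guide size and sampling cost for every generator-matching process and every constraint on a finite set of rows. With a guide of $P$ bits, a training table of $N$ rows, and selectivity $\alpha$, the worst-case number of generator calls per row is an explicit quantity $\kappa_{1+P+\alpha N}$, up to logarithmic factors at fixed precision. The lower bound allows arbitrary training. The matching sampler needs no training and is exact whenever the generator is. For column-wise predicates on $n$ columns we compute the exponent of the whole trade-off. Sampling becomes subexponential precisely when the guide reaches $e^{n\,\mathrm{Cap}}$ bits, where $\mathrm{Cap}$ is a Shannon capacity determined by the noise and the predicate. A guide is therefore either unnecessary or exponentially large. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, positive capacity also rules out polynomial-size samplers that can read the generator's weights.

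## 1 INTRODUCTION

Augmenting a minority class, populating a test database, and imputing missing entries all call for synthetic rows from a subpopulation of a table. Given a clause `WHERE` $S$, the aim is to sample from the data distribution conditioned on $S$. Rejection sampling does so in about $1/\alpha$ runs of a generator, where $\alpha$ is the selectivity of $S$.

Anonymous (2026) propose to avoid this cost with a *guide*. They derive the Doob correction for general Markov generators, freeze the unconditional model, and learn the correction with a much smaller network that takes $S$ as input. Their objective is consistent at unlimited capacity, and they list finite capacity among the reasons their experiments depart from the theory. The method is useful only if a small guide is enough. This raises three questions. How many calls can a guide of a given size save? What should it store? Which generators can be conditioned with a small one?

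Existing theory gives efficient samplers and hardness results for particular rewards under Gaussian noise (Gupta et al., 2024; Moitra et al., 2026a;b). To our knowledge, none of it quantifies the benefit of a trained guide of a given size. We answer all three questions in the worst case over data distributions.

| Result | Statement | Proof |
|---|---|---|
| Trade-off for every process and constraint | Theorem 3.1 | B.4 |
| An optimal exact sampler | Theorem 3.2 | B.2 |
| Lower bound against arbitrary guides | Theorem 3.3 | B.3 |
| Exact exponent and capacity threshold | Theorem 4.1 | B.5 |
| Dichotomy and existing tabular models | Cor. 4.2, Table 1, Prop. 4.3 | B.6 |
| Guides that read the weights | Theorem 5.1 | B.7 |

Figure 1: Where each result is stated and proved.

**Contributions.**

**(1) The trade-off (§3).** One convex program gives the optimal cost for every process, including processes with coupled noise or simultaneous jumps. Bits of guide and training rows inside $S$ are interchangeable up to logarithms.

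**(2) A capacity law for tables (§4).** For column-wise processes, the program has a single-letter exponent. It separates predicates that need no guide from those for which no subexponential guide improves substantially on rejection sampling.

**(3) Beyond black-box access (§5).** Every predicate of the second kind is NP-hard to condition on, for a generator that is itself efficient and exponentially accurate.

Appendix A discusses earlier work and the ideas we borrow.

## 2 PRELIMINARIES AND NOTATION

**Notation.** Rows lie in a finite set $E$, so numerical columns are binned or stored at finite precision. Write $\langle p,w\rangle=\sum_z p(z)w(z)$ and $p^w=pw/\langle p,w\rangle$. A constraint is a set $\emptyset\ne S\subsetneq E$, and $p^S=p(\cdot\mid S)$. Fix $\alpha\in(0,1/4)$. A distribution $p$ is *admissible* if $\alpha\le p(S)\le2\alpha$. Logarithms are natural.

**Processes and weights.** In generator matching (Holderrieth et al., 2025), a process is specified by known per-sample paths $p_t(\cdot\mid z)$ from noise to a row $z$. A *state* $x$ includes its time and has the likelihood $\ell_x(z)=p_t(x\mid z)$, a nonzero function on $E$. States are finite strings, so there are countably many. A *weight* is a function $w=c\,\ell_x$ with $c\ge0$. We assume only that constant functions are weights (the source is pure noise) and that each point indicator $\mathbf 1_z$ is a weight (paths end at the data).

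**Frozen generators.** Fix a precision $\eta\in(0,1/8]$. A *call* to a frozen generator for $p$ at state $x$ returns:

- **(a)** a fresh row from the posterior $p^{\ell_x}$;
- **(b)** the marginal density $\langle p,\ell_x\rangle$, within a factor $e^{\pm\eta}$;
- **(c)** the posterior means of $D\ge1$ known functions $f_{x,1},\dots,f_{x,D}:E\to[0,1]$, each within $\eta$.

The answers (b) and (c) are fixed functions of $x$ with otherwise arbitrary errors. If the density is zero, the call reports only that.

Velocities, scores, and jump rates are posterior means, so after rescaling, (c) is a network evaluation. Part (a) is a run of the stochastic sampler restarted at $x$. Part (b) comes from the chain rule for masked chains and from normalizer estimation for Gaussian paths (Moitra et al., 2026a). Granting all three for one call only strengthens our lower bounds.

**Guided schemes.** A $(P,N,T)$-scheme consists of a training map and a sampler. Both may depend on the process, $S$, and $\alpha$. The *table* consists of $N$ independent rows from $p$. The training map produces a *guide* $g\in\{0,1\}^P$ as an arbitrary function of $p$, the frozen generator, and the table. The sampler reads $g$ and the table, makes adaptive calls, and outputs a row.

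For every admissible $p$ and every frozen generator for it, we require the following with probability at least $1/2$ over the table: *given the guide and the table*, the output law is within total variation $1/4$ of $p^S$, and the expected number of calls is at most $T$. Conditioning on the guide and the table prevents a scheme from passing by replaying one stored row. Let $T^*(P,N)$ be the infimum of the achievable $T$.

## 3 THE TRADE-OFF FOR ARBITRARY MARKOV GENERATORS

Let $r=\mathbf 1_S+\alpha\mathbf 1_{E\setminus S}$. A random weight $w$ with finitely many values is *feasible* if $\mathbb Ew\le r$ pointwise. For $K\ge1$, define $\kappa_K=\kappa_K(S,\alpha)$ by

$$\frac1{\kappa_K}=\sup_{w\text{ feasible}}\ \min_{z\in S}\ \mathbb E\min\{w(z),K\}.\tag{1}$$

The program covers $S$ by likelihoods that place little weight outside $S$, and gives no credit for peaks above $K$. For $K\le K'$,

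$$1\le\kappa_K\le\min\{1/\alpha,\ \max(1,|S|/K)\},\qquad \kappa_{K'}\le\kappa_K\le (K'/K)\,\kappa_{K'}.\tag{2}$$

For the first pair of upper bounds, take $w\equiv\alpha$, or $w=|S|\mathbf 1_z$ with $z$ uniform in $S$. The last inequality uses $\min(w,K)\ge(K/K')\min(w,K')$.

**Theorem 3.1 (Size–cost trade-off).** *There are absolute constants $c,C>0$ such that, for every process, $S$, $\alpha$, $P$, and $N$,*

$$\frac{c\,\eta^2}{L}\,\kappa_K-1\ \le\ T^*(P,N)\ \le\ C L^2\,\kappa_K,\qquad K=1+P+\alpha N,\quad L=\log(2D|E|).$$

For $n$ columns over a fixed alphabet, $L=O(n)$, whereas $\kappa_K$ can be exponential in $n$.

### 3.1 An optimal guide is a list of rows

Write $\kappa=\kappa_K$. Fix a feasible law $\nu$ with $f(z):=\mathbb E_\nu\min(w(z),K)\ge1/(2\kappa)$ on $S$. By Carathéodory's theorem, we may assume that it has at most $2|E|$ atoms. Given *anchors* $y_1,\dots,y_m\in S$, put

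$$u_w=\mathbf 1_S\min(w,K),\qquad a_w=\frac{u_w}{2\kappa f}\ \ (\text{zero off }S),\qquad b(w)=1+\frac2m\sum_{i=1}^m u_w(y_i).$$

With no anchors, put $b=1$. A *flip at $w$* draws $z\sim p^w$ by one call and lands heads with probability $a_w(z)/w(z)$. Let $\theta_w$ be its unknown probability of heads.

**Algorithm 1.**
1. Draw $w$ with probability proportional to $\nu(w)b(w)$. Use (b) to obtain an estimate $\hat Z_w$ of $\langle p,w\rangle$, and set $\Gamma_w=\hat Z_w/(8\alpha b(w))$.
2. Use flips at $w$ and a Bernoulli factory (Huber, 2016) to produce a bit of mean $\Gamma_w\theta_w$. If the bit is $0$, or if $\hat Z_w=0$, return to step 1.
3. Flip at $w$ until heads appears. Output the row drawn in that flip.

Step 1 mixes two moves: drawing a state without looking at the data, and adding noise to an anchor. The anchors locate the heavy parts of $p^S$, and the first move covers the rest.

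**Theorem 3.2 (Exact sampling from anchors).** *Let $p$ be admissible, and draw $m\ge8K\log(2|E|/\delta)$ anchors independently from $p^S$. With probability at least $1-\delta$ over the anchors, Algorithm 1 makes at most $700\kappa_K$ calls in expectation, and its output law $q$ satisfies*

$$e^{-2\eta}p^S\le q\le e^{2\eta}p^S.$$

*Thus the output always satisfies $S$, and $q=p^S$ if the densities are exact. For $K=1$ no anchors are needed.*

This sampler amortizes over constraints without training. Let $\mathcal S$ be a finite family of constraints with known selectivity bands $[\alpha_S,2\alpha_S]$. When $S$ arrives, use the table rows that satisfy it as anchors. By a Chernoff bound and a union bound, with probability $1-\delta$ one table serves every $S\in\mathcal S$ at cost $O(\kappa_{K_S}(S,\alpha_S))$, where $K_S=\max\{1,c\,\alpha_SN/\log(|\mathcal S||E|/\delta)\}$.

### 3.2 No trained guide does better

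**Theorem 3.3 (Lower bound).** *Let $K\ge\max(1,P,\alpha N)$ be an integer. Every $(P,N,T)$-scheme satisfies $T+1\ge c\,\eta^2\kappa_K/L$.*

*Sketch.* The dual of (1) supplies a background measure and a law on $S$ that every state has difficulty seeing. We plant somewhat more than $K$ rows from that law. The frozen generator is built from Poisson samples of the posterior, which keeps undiscovered rows independent under adaptive calls. A fast sampler, run repeatedly, would find a constant fraction of the planted rows. That event is too unlikely for any of the $2^P$ guides to bring it about.

The guide may be tailored to $S$ and to the errors of the frozen network, so the bound also applies to guides shared across constraints. The hard distribution is a fixed background plus only $O(\eta^{-2}LK)$ rows.

## 4 A CAPACITY LAW FOR TABLES

Let $E=\Sigma^n$ and $S=A^n$, where $\emptyset\ne A\subsetneq\Sigma$. Suppose the paths factorize over columns, with the same process in each column. A "column" may itself be a block of columns of different types, some of them unconstrained.

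Let $\mathcal V\subseteq\mathbb R_+^\Sigma$ be the closure of the set of single-column weights, and let $\mathcal V_A$ consist of its members that vanish outside $A$. We allow each column its own time, so row weights are products $v_1\otimes\dots\otimes v_n$. Lower bounds then also hold under a shared clock. We may use all $v_j\in\mathcal V$ in (1): since $r>0$, finitely many atoms can be approximated and then rescaled by a factor arbitrarily close to one.

Call a channel $V(y\mid a)$ from $A$ to a finite set *native* if each function $V(y\mid\cdot)$, extended by zero, lies in $\mathcal V_A$. Such a channel is assembled from observations that the noise can produce and that certify membership in $A$. The identity channel is always native. Define

$$\mathrm{Cap}(A)=\inf\{\text{Shannon capacity of }V:\ V\text{ native}\}.$$

For $0<s\le1$ and $R\ge0$, let

$$\beta(s)=\sup_{v}\ \min_{a\in A}\mathbb E\,v(a)^s,\qquad \Phi(R)=\sup_{0<s\le1}\big[-\log\beta(s)-(1-s)R\big].$$

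The first supremum is over finitely supported random $v\in\mathcal V_A$ with $\mathbb Ev\le1$. Point indicators and Jensen's inequality give $|A|^{s-1}\le\beta(s)\le1$. Throughout this section, $\eta$ is fixed and $D$ is polynomial in $n$.

**Theorem 4.1 (Exponent and threshold).** *Let $\alpha=e^{-n\tau}$ with $\tau>0$, and let $1+P+\alpha N=e^{nR+o(n)}$. Then*

$$\lim_{n\to\infty}\frac1n\log\big(1+T^*(P,N)\big)=\min\{\tau,\Phi(R)\}.$$

*Moreover, $\Phi(R)=0$ if and only if $R\ge\mathrm{Cap}(A)$, and $\mathrm{Cap}(A)=0$ if and only if $\mathbf 1_A\in\mathcal V$.*

**Corollary 4.2 (Dichotomy).** *If $\mathbf 1_A\in\mathcal V$, then $O(1)$ calls per row suffice at every selectivity, with no guide and no table. Otherwise there is $c>0$ such that, for all large $n$,*

$$T^*(P,N)+1\ge\frac{c}{n^2\alpha}\qquad\text{whenever }\ \alpha\ge e^{-cn}\ \text{ and }\ 1+P+\alpha N\le e^{cn}.$$

| Column process | Used by | Predicate $A$ | $\mathrm{Cap}(A)$ |
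|---|---|---|---|
| Masked chain | TabJump; TabDiff (categorical) | any | $\log\lvert A\rvert$ |
| Gaussian path on the value | TabDiff, TabbyFlow (numerical) | range | $\log\lceil\lvert A\rvert/2\rceil$ |
| Gaussian path on one-hot vectors | TabbyFlow (categorical) | any | $0$ |
| Chain on candidate sets | Song et al. (2025) | any | $0$ |

Table 1: Capacities of the processes in TabJump (Anonymous, 2026), TabDiff (Shi et al., 2025), and TabbyFlow (Guzmán-Cordero et al., 2025), and of one alternative. In every row, $\Phi(R)=\max\{\mathrm{Cap}(A)-R,0\}$.

Two points stand out. **(1)** The cost depends on the likelihoods of the path, whatever dynamics are used to simulate it. Masked chains admit Doob corrections but have the largest possible capacity. Deterministic flows admit none (Anonymous, 2026, Cor. 4.7), yet the one-hot path has capacity zero. **(2)** A jump model on binned columns needs no guide for any column-wise clause if its mask is replaced by a shrinking set of candidate values.

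Small guides also fail at low arity.

**Proposition 4.3 (Few predicates).** *(i) For the masked chain, let $S$ constrain $k\ge1$ columns to proper subsets $S_j$, and put $\Pi=\prod|S_j|$ over these columns. Then*

$$\tfrac1{k+1}\min\{1/\alpha,\Pi/K\}\le\kappa_K\le\max\big(1,\min\{1/\alpha,\Pi/K\}\big).$$

*(ii) For isotropic Gaussian noise on $\{-1,0,1\}^n$ with a shared clock, let $S=\{|z_1|\le\frac12\}$. There is an absolute $\beta<1$ such that $\kappa_K\ge1/(4\alpha)$ whenever $\sqrt K\beta^{n-1}\le\alpha$.*

For example, with 256 bins, ten predicates that each keep half the bins have $\Pi=2^{70}$.

## 5 GUIDES THAT READ THE WEIGHTS

One might hope to escape Corollary 4.2 by inspecting or fine-tuning the frozen network, or by making it extremely accurate. Neither hope holds for a sampler that takes the constraint as input.

**Theorem 5.1 (No small amortized sampler).** *Suppose $\mathrm{Cap}(A)>0$. There are distributions $p_m$ on tables with $n_m=\mathrm{poly}(m)$ columns, $n_m\ge m$, that have the following properties.*

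*(i) Given the column likelihoods of any state, a call can be answered with $\mathrm{poly}(m)$ arithmetic operations and error $2^{-\Omega(n_m)}$. The error is in total variation for (a), relative for (b), and additive for the means of single-column functions in (c).*

*(ii) Suppose polynomial-size randomized circuits take as input any positive-probability clause $S$ made of equalities and predicates $z_j\in A$, and sample within total variation $1/4$ of $p_m^S$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Sketch.* A row contains a formula, a satisfying assignment, and an error-correcting encoding of that assignment. Since $\mathbf 1_A\notin\mathcal V$, a state can lift a codeword above the background only by correlating with it. List decoding then finds that codeword, which keeps the generator efficient. The clause removes almost all of the background without revealing anything about the codeword.

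## 6 SCOPE OF THE RESULTS

**(1)** The lower bounds concern worst-case distributions and have large constants. They show that the success of a small guide must come from structure in the data. **(2)** Theorem 3.3 loses a factor $\eta^2$. Theorem 5.1 tolerates exponential accuracy, but it is conditional and gives only superpolynomial hardness. **(3)** Theorem 3.2 counts calls. Finding $\nu$ may be expensive in general, although Appendix B.6 gives explicit choices for the models above. **(4)** The upper bounds need accuracy at the states visited, which may be rare during unconditional training.

## 7 CONCLUSION

The number of calls that a guide can save is governed by the covering program (1), and stored rows achieve the optimum up to logarithms. For tables, the guide size needed for fast sampling is exponential in a channel capacity. This capacity is fixed by the choice of noise, before any training, and a suitable choice makes it zero for every predicate.

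## A RELATED WORK

**Conditioning a frozen model.** Moitra et al. (2026a) sample linear tilts of a Gaussian diffusion by shifting its input. The one-hot row of Table 1 is a limiting case of their observation. Moitra et al. (2026b) handle convex low-dimensional rewards by forming an envelope of linear tilts and rejecting. Algorithm 1 builds on that idea. The truncation at $K$, the anchors, and the proof of optimality are new here. Restarting from a noised example is familiar from Meng et al. (2022). Golowich et al. (2026) count queries to an approximate value function that is assumed to be given.

**Hardness.** Gupta et al. (2024), Bruna and Han (2024), and Moitra et al. (2026a) prove hardness under Gaussian noise. Pachet and Roy (2026) treat autoregressive models. Broadrick et al. (2025) separate marginalization from soft-evidence queries. Theorem 5.1 covers every column-wise process and every predicate of positive capacity.

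**Lower-bound techniques.** Xun and Price (2026) and Chen and Wang (2026) use planted random codebooks to bound the cost of unconditional sampling. Removing advice through a direct-product bound is a standard method (Aaronson, 2005; Chung et al., 2020). Answering adaptive queries from subsamples appears in Blanc (2023).

**Channel simulation.** The reverse Shannon theorem identifies capacity as the communication needed to simulate a channel (Bennett et al., 2002). For a fixed channel, the truncation in (1) and the form of $\Phi$ match the one-shot bound and the strong converse exponent of Oufkir et al. (2024). Our large-deviation calculation is of the same standard kind. We additionally optimize over native channels, account for weight outside $S$, and connect the resulting quantity to the size of a guide.

## B PROOFS

### B.1 Duality

**Lemma B.1.** *Let $\mathcal W\subseteq\mathbb R_+^E$ contain $0$, let $\emptyset\ne S\subseteq E$ and $r>0$, and let $\varphi:\mathbb R_+\to\mathbb R_+$ satisfy $\varphi(0)=0$. Suppose that*

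$$\mathrm{val}=\sup\Big\{\min_{z\in S}\mathbb E\varphi(w(z)):\ \mathbb Ew\le r\Big\}<\infty,$$

*where $w$ ranges over finitely supported random elements of $\mathcal W$. Then there are a probability $\pi$ on $S$ and a measure $B$ on $E$, with $\langle B,r\rangle=1$, such that every $w\in\mathcal W$ with $\langle B,w\rangle\le1$ satisfies $\langle\pi,\varphi(w)\rangle\le\mathrm{val}$.*

*Proof.* The convex hull of the points $(\varphi(w)|_S,w)$ is disjoint from the open convex set $\{(\xi,\zeta):\xi>\mathrm{val},\ \zeta<r\}$. Separation gives $(\pi,B_0)\ne0$ such that

$$\langle\pi,\varphi(w)\rangle-\langle B_0,w\rangle\le\langle\pi,\xi\rangle-\langle B_0,\zeta\rangle$$

for all such $w,\xi,\zeta$. The right side is bounded below, so $\pi,B_0\ge0$. Taking its infimum gives

$$\langle\pi,\varphi(w)\rangle\le\pi(S)\,\mathrm{val}+\langle B_0,w-r\rangle.$$

Setting $w=0$ shows that $\pi\neq0$, so we may normalize $\pi(S)=1$. Take $B=B_0/\langle B_0,r\rangle$, or any normalized $B$ if $B_0=0$. ∎

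### B.2 Proof of Theorem 3.2

All expectations are over $\nu$. By construction, $a_w\le u_w\le w$, $\ \mathbb Ea_w=\mathbf 1_S/(2\kappa)$, and $1\le\mathbb Eb\le3$. Also $\theta_w=\langle p,a_w\rangle/\langle p,w\rangle$.

Call the anchors *good* if $\langle p^S,u_w\rangle\le b(w)$ for every atom $w$. This inequality is automatic if $\langle p^S,u_w\rangle\le1$, which covers the case $K=1$. Otherwise, since $0\le u_w\le K$, a Chernoff bound shows that the empirical mean of $u_w$ falls below half its expectation with probability at most $e^{-m/(8K)}$. Hence the anchors are good with probability at least $1-\delta$. Assume that they are. Then

$$\Gamma_w\theta_w\le\frac{e^\eta\,p(S)\,\langle p^S,u_w\rangle}{8\alpha\, b(w)}\le\frac12.$$

Huber (2016) proves the following. For known $\Gamma>1$ and $\epsilon>0$, independent Bernoulli$(\theta)$ flips with $\Gamma\theta\le1-\epsilon$ can be turned into one Bernoulli$(\Gamma\theta)$ bit, using at most $9.5\,\Gamma/\epsilon$ flips in expectation. For $\Gamma\le1$, one flip suffices.

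Step 3 is reached with probability $\Gamma_w\theta_w$ and then takes $1/\theta_w$ flips on average. Given $w$, a round therefore costs at most $2+20\Gamma_w$ calls in expectation. Under the law of step 1, the mean of $\Gamma_w$ is

$$\frac{\mathbb E\hat Z_w}{8\alpha\,\mathbb Eb}\le\frac{e^\eta\langle p,r\rangle}{8\alpha}\le\frac12,$$

because $\langle p,r\rangle\le3\alpha$. So a round costs at most 12 calls on average.

A round outputs $z$ with probability

$$\sum_w\frac{\nu(w)b(w)}{\mathbb Eb}\,\Gamma_w\theta_w\,\frac{p(z)a_w(z)}{\langle p,a_w\rangle}
=\frac{p(z)}{8\alpha\,\mathbb Eb}\ \mathbb E\Big[\frac{\hat Z_w}{\langle p,w\rangle}a_w(z)\Big]
=e^{\pm\eta}\,\frac{p(z)\mathbf 1_S(z)}{16\alpha\kappa\,\mathbb Eb},$$

where atoms with $\langle p,a_w\rangle=0$ contribute zero. Normalizing gives the bounds on $q$. Summing over $z$ shows that a round succeeds with probability at least $e^{-\eta}/(48\kappa)$. By Wald's identity, the expected cost is at most $576e^{1/8}\kappa\le700\kappa$. ∎

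### B.3 Proof of Theorem 3.3

Put $\kappa=\kappa_K$, $\ \gamma=2^{-48}$, $\ \lambda=\lceil C_1\eta^{-2}L\rceil$, and $J=\lambda K$, where $C_1$ is a large absolute constant. Suppose, for a contradiction, that

$$T+1\le\frac{\gamma\kappa}{402\lambda}.\tag{3}$$

Then $\kappa>1$, so $K\kappa\le|E|$ by (2). The integer $Q=2\lfloor100JT\rfloor+K$ therefore satisfies $Q\le200J(T+1)\le|E|$.

**Step 1: the distribution.** Apply Lemma B.1 with $\varphi=\min(\cdot,K)$ to obtain $\pi$ and $B$. Since $B(S)\le1$ and $B(E\setminus S)\le1/\alpha$, there is a strictly positive measure $p_0\ge\frac\alpha2B$ with $p_0(S)=\alpha$ and $p_0(E\setminus S)=1-2\alpha$. Draw *plants* $z_1,\dots,z_J$ independently from $\pi$, and set

$$p=p_0+\frac\alpha J\sum_{i=1}^J\delta_{z_i}.$$

This distribution is admissible, with $p(S)=2\alpha$.

For each state $x$, let $w_x$ be the multiple of $\ell_x$ with $\langle p_0,w_x\rangle=\alpha/2$. Then $\langle B,w_x\rangle\le1$. Applying the lemma to $w_x$ and to $\min(K,1/B(z))\mathbf 1_z$ gives

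$$\langle\pi,\min(w_x,K)\rangle\le\frac1\kappa,\qquad \pi(z)\le\frac{1/K+B(z)}{\kappa}.\tag{4}$$

Generate each table row as follows. With probability $\alpha$, choose a uniform index $i$ and copy $z_i$. Otherwise draw from $p_0/(1-\alpha)$. Let $I$ be the set of chosen indices. Markov's inequality gives $\Pr(|I|>100K)\le0.01$. Given these choices and the table, the plants outside $I$ are independent with law $\pi$.

**Step 2: the frozen generator.** A *probe* at $x$ is a Poisson point process on $E$ with intensity $(2\lambda/\alpha)\,p\,w_x$. We realize it as a background process of intensity $(2\lambda/\alpha)\,p_0w_x$, together with Poisson$(2w_x(z_i)/K)$ copies of each $z_i$, labelled $i$. Its mean size is $\mu_x=(2\lambda/\alpha)\langle p,w_x\rangle\ge\lambda$. Given the plants and its size, its points in random order are independent with law $p^{w_x}$.

A probe is *valid* if its size is within a factor $e^{\pm\eta}$ of $\mu_x$ and the empirical means of all $f_{x,d}$ are within $\eta$ of their posterior means. By the Chernoff and Hoeffding bounds, for any values of the plants, a probe is invalid with probability at most

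$$\varepsilon=(2D+2)e^{-\eta^2\lambda/12}\le2^{-10}/|E|.$$

For each $x$, draw an independent sequence of probes once and for all. Read the answers (b) and (c) from the size and empirical means of the first valid one. Answer each request (a) by drawing fresh probes until one is nonempty, and return a uniform point of it. Almost surely, this defines a frozen generator for $p$. A probe discarded by either procedure is said to *fail*. Empty probes are invalid, so each probe fails with probability at most $\varepsilon$.

**Step 3: some guide finds many plants.** For each $g\in\{0,1\}^P$, run the sampler $J$ times independently with guide $g$, using the same table and generator. Plant $i$ is *hit* if $z_i$ is among the outputs. Let $G_g$ be the event that $|I|\le100K$, the runs make at most $100JT$ calls in total, and at least $J/12$ plants are hit.

Fix the plants, the generator, and a table on which the scheme succeeds. Let $q$ be the output law under the trained guide, and let $n_z$ be the number of plants at $z$. Since $p^S(z)\ge n_z/(2J)$,

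$$\sum_z\min\{q(z),n_z/(2J)\}\ge\tfrac12-\tfrac14=\tfrac14.$$

The expected number of hits is therefore

$$\sum_zn_z\big(1-(1-q(z))^J\big)\ge(1-e^{-1})\sum_z\min\{n_z,Jq(z)\}\ge0.158J.$$

There are at most $J$ hits, so at least $J/12$ occur with probability at least $0.07$. The call budget is exceeded with probability at most $0.01$. Averaging over the table gives

$$\Pr\Big(\bigcup_gG_g\Big)\ge\tfrac12(0.06)-0.01=0.02.\tag{5}$$

**Step 4: guessing the failures.** Fix $g$, and stop the experiment if it tries to exceed $100JT$ calls. Number the probes in order of use, reading each state's stored sequence only on the first visit. Every call uses at most two probes that do not fail.

Since $g$ is fixed, each new probe is fresh given the plants and the past. The probability of at least $K$ failures among the first $Q$ probes is thus at most $(Q\varepsilon)^K\le2^{-10K}$. Outside that event, the experiment uses fewer than $Q$ probes, and the failed positions form a set $H\subseteq\{1,\dots,Q\}$ with $|H|<K$. There are at most $(2|E|)^K$ such sets.

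For fixed $(g,H)$, define a *simulation* that runs the experiment but discards exactly the probes in positions $H$. It aborts if it is asked to use an empty probe. The simulation makes at most $Q$ probes and outputs at most $J$ rows. It learns about the plants only through the table and the probes. When $H$ is the true set of failures, it coincides with the experiment.

**Step 5: a simulation finds few plants.** Condition on the table and its index choices. A plant outside $I$ is *revealed* once a probe contains its label. Add a final step that reveals all plants located at an output.

Let $\xi(z)=\exp\big(-\frac2K\sum w_x(z)\big)$, where the sum runs over the probes made so far. In the final step, set $\xi$ to zero at the outputs. The likelihood of the labelled history factorizes over plants. Given that history, the unrevealed plants outside $I$ are therefore independent with law $\pi\xi/\sigma$, where $\sigma=\langle\pi,\xi\rangle$. A step that lowers $\sigma$ to $\sigma'$ reveals each of them independently with probability $1-\sigma'/\sigma$.

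By (4) and (3), on every history,

$$1-\sigma\le\sum_{\text{probes}}\langle\pi,\min(2w_x/K,1)\rangle+\pi(\text{outputs})\le\frac{2Q}{K\kappa}+\frac{\lambda+1}{\kappa}\le\gamma.$$

Fix a set $U$ of indices outside $I$, and let $k$ count its unrevealed members. The process $\big(1-(1-\gamma)/\sigma\big)^k$ is a nonnegative martingale, because

$$\Big(1-\frac{\sigma'}\sigma\Big)+\frac{\sigma'}\sigma\Big(1-\frac{1-\gamma}{\sigma'}\Big)=1-\frac{1-\gamma}\sigma.$$

It starts at $\gamma^{|U|}$ and equals $1$ when $k=0$. Hence all of $U$ is hit with probability at most $\gamma^{|U|}$. By a union bound, the simulation hits at least $J/24$ plants outside $I$ with probability at most $2^J\gamma^{J/24}=2^{-J}$.

For large $C_1$ we have $100K\le J/24$, so $G_g$ requires at least $J/24$ hits outside $I$. Summing over $g$ and $H$,

$$\Pr\Big(\bigcup_gG_g\Big)\le2^K\big(2^{-10K}+(2|E|)^K2^{-\lambda K}\big)\le2^{-8}.$$

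This contradicts (5). ∎

### B.4 Proof of Theorem 3.1

For the lower bound, apply Theorem 3.3 with $\lceil K\rceil$ and use (2).

For the upper bound, let $K'=\max\{1,K/(C_2L^2)\}$ with $C_2$ large, and use Theorem 3.2 with $K'$ and $\delta=1/4$. If $K'=1$, no anchors are needed. Otherwise $m=O(K'L)$ anchors suffice, and $\max(P,\alpha N)\ge K/3$.

- If $P\ge K/3$, the guide stores a good list of anchors in $m\lceil\log_2|E|\rceil\le P$ bits.
- If $\alpha N\ge K/3$, the table contains $m$ rows in $S$ with probability at least $3/4$. The first $m$ of them are independent with law $p^S$.

The total variation error is at most $1-e^{-2\eta}\le1/4$. By (2), the cost is at most $700\kappa_{K'}\le700C_2L^2\kappa_K$. ∎

### B.5 Proof of Theorem 4.1

By Theorem 3.1 and (2), it suffices to find the exponent of $\kappa_K$ at $K=e^{nR}$. Write $v(A^c)=\sum_{a\notin A}v(a)$. For a probability $\pi$ on $A$, define

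$$M_\pi=\sum_{j=1}^n\pi^{\otimes(j-1)}\otimes(\text{counting measure on }\Sigma\setminus A)\otimes\pi^{\otimes(n-j)}.$$

This measure lives outside $S$ and has mass at most $n|\Sigma|$.

**Step 1: lower bound on $\kappa_K$.** Fix $s\in(0,1]$ and $\beta'>\beta(s)$. Apply Lemma B.1 to $\mathcal V_A$ on the ground set $A$, with $r=1$ and $\varphi(u)=u^s$. By homogeneity, there are probabilities $\pi,B$ on $A$ with $\langle\pi,v^s\rangle\le\beta(s)\langle B,v\rangle^s$ for all $v\in\mathcal V_A$. Mix $B$ with a little of the uniform law. Then $B>0$ on $A$, and the inequality still holds with a constant strictly below $\beta'$.

There is $\delta>0$ such that every $v\in\mathcal V$ satisfies

$$\langle\pi,v^s\rangle\le\beta'\langle B,v\rangle^s\qquad\text{or}\qquad v(A^c)\ge\delta\langle\pi,v\rangle.$$

Otherwise, take counterexamples with $\delta\to0$, normalized by $\langle B,v\rangle=1$. A subsequence converges to some $v\in\mathcal V_A$ with $\langle B,v\rangle=1$ and $\langle\pi,v^s\rangle\ge\beta'$, which is impossible.

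Let $w=\bigotimes_j v_j$. If every factor satisfies the first alternative, use $\min(w,K)\le K^{1-s}w^s$. If some factor satisfies the second, use $\min(w,K)\le w$. In both cases,

$$\langle\pi^{\otimes n},\min(w,K)\rangle\le K^{1-s}\beta'^n\langle B^{\otimes n},w\rangle^s+\delta^{-1}\langle M_\pi,w\rangle.$$

Average over a feasible $w$ and apply Jensen's inequality. For all $n$, $K$, and $\alpha$,

$$1/\kappa_K\le K^{1-s}\beta'^n+\delta^{-1}|\Sigma|\,n\alpha.\tag{6}$$

Optimizing over $s$ and $\beta'$ gives $\liminf\frac1n\log\kappa_K\ge\min\{\tau,\Phi(R)\}$.

**Step 2: upper bound on $\kappa_K$.** The bound $\tau$ follows from (2). For the other bound, consider finitely supported laws $\nu$ on $\mathcal V_A$ with $0<\mathbb E_\nu v(a)\le1$ for all $a\in A$. For a probability $\pi$ on $A$ and $s\in[0,1]$, put

$$G(\pi,\nu,s)=(1-s)R+\sum_a\pi(a)\log\mathbb E_\nu v(a)^s,\qquad\text{with }0^0=0.$$

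This is concave in $\nu$, and continuous and convex in $s$.

The convex function $h(s)=\sup_\nu G$ satisfies $h(s)\ge-\Phi(R)$ for $s>0$. Since $h(1)\le0$, we have $h(s)\le(1-s)h(0)$, so $h(0)\ge-\Phi(R)$ too. As $s$ ranges over a compact interval, the minimax theorem (Fan, 1953) gives $\sup_\nu\min_sG=\min_sh(s)$.

Fix $\epsilon>0$. For each $\pi$, some $\nu$ therefore has $\min_sG>-\Phi(R)-\epsilon$. This condition is open in $\pi$, so finitely many laws $\nu_1,\dots,\nu_k$ serve all $\pi$. Pick one of them uniformly, draw $v_1,\dots,v_n$ independently from it, and set $w=\bigotimes_j v_j$. Then $\mathbb Ew\le\mathbf 1_S$, so $w$ is feasible.

Let $z\in A^n$ have empirical distribution $\pi$, and condition on picking a law $\nu$ that serves $\pi$. Let $s$ minimize $G(\pi,\nu,\cdot)$. Tilt the law of each $v_j$ by $v_j(z_j)^s$, write $\tilde{\mathbb E}$ for the tilted expectation, and put $Y=\log(w(z)/K)$. Then

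$$\mathbb E\min(w(z),K)=e^{nG(\pi,\nu,s)}\ \tilde{\mathbb E}\min\{e^{(1-s)Y},e^{-sY}\}.$$

Under the tilt, $Y$ has mean $n\,\partial_sG$ and variance $O(n)$, uniformly in $z$ and $s$. Optimality of $s$ gives $(1-s)\tilde{\mathbb E}Y\ge0$ and $s\,\tilde{\mathbb E}Y\le0$. By Chebyshev's inequality, the last expectation is at least $e^{-O(\sqrt n)}$. Hence $\kappa_K\le k\,e^{n(\Phi(R)+\epsilon)+O(\sqrt n)}$.

**Step 3: the threshold.** Let $C^*=\sup_{0<s<1}\frac{-\log\beta(s)}{1-s}\le\log|A|$. By definition, $\Phi(R)=0$ exactly when $R\ge C^*$. We show that $C^*=\mathrm{Cap}(A)$, using the fact that a channel $V$ has capacity $\min_\omega\max_a\mathrm{KL}(V(\cdot\mid a)\,\|\,\omega)$ (Gallager, 1968).

Let $V$ be native, with capacity $c_V$ and optimal output law $\omega$. Draw $y\sim\omega$ and set $v=V(y\mid\cdot)/\omega(y)$. Then $\mathbb Ev=\mathbf 1_A$, and Jensen's inequality gives

$$\mathbb E\,v(a)^s=\mathbb E_{y\sim V(\cdot\mid a)}\big(V(y\mid a)/\omega(y)\big)^{s-1}\ge e^{-(1-s)c_V}.$$

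So $C^*\le\mathrm{Cap}(A)$.

Conversely, for each $s<1$ choose a random $v\in\mathcal V_A$ with $\mathbb Ev\le1$ and $\min_a\mathbb Ev(a)^s\ge e^{-(1-s)(C^*+1-s)}$. By Carathéodory's theorem, it may be taken to have $2|A|+1$ atoms $v_y$, with probabilities $\omega_s(y)$. Put $V_s(y\mid a)=\omega_s(y)v_y(a)\in[0,1]$. For $0<\sigma<s$, Hölder's inequality and $\mathbb Ev\le1$ give

$$\sum_yV_s(y\mid a)^\sigma\omega_s(y)^{1-\sigma}=\mathbb Ev(a)^\sigma\ge\big(\mathbb Ev(a)^s\big)^{\frac{1-\sigma}{1-s}}\ge e^{-(1-\sigma)(C^*+1-s)}.$$

Let $s\uparrow1$ along a sequence on which $(V_s,\omega_s)$ converges to some $(V,\omega)$. Then $V(y\mid\cdot)\in\mathcal V_A$ and $\sum_yV(y\mid a)\le1$. Moreover,

$$\sum_yV(y\mid a)^\sigma\omega(y)^{1-\sigma}\ge e^{-(1-\sigma)C^*}\qquad\text{for all }0<\sigma<1.$$

Letting $\sigma\uparrow1$ shows that $V(\cdot\mid a)$ is a probability supported where $\omega>0$. Both sides then tend to $1$, and comparing their left derivatives at $\sigma=1$ gives $\mathrm{KL}(V(\cdot\mid a)\,\|\,\omega)\le C^*$. Thus $\mathrm{Cap}(A)=C^*$, and the infimum defining it is attained.

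A channel has zero capacity exactly when each $V(y\mid\cdot)$ is constant on $A$. A native channel of this kind exists exactly when $\mathbf 1_A\in\mathcal V$. ∎

### B.6 Proofs of Corollary 4.2, Table 1, and Proposition 4.3

**Corollary 4.2.** If $\mathbf 1_A\in\mathcal V$, then $w=\mathbf 1_S$ gives $\kappa_1=1$, and Theorem 3.2 applies. Otherwise $\Phi(0)>0$, so we can choose $s$ and $\beta'<1$ in (6). For $c\le\frac12\log(1/\beta')$, the first term of (6) is at most $e^{-cn}\le\alpha$. Hence $\kappa_K=\Omega(1/(n\alpha))$. Apply Theorem 3.1 with $L=O(n)$, decreasing $c$ if necessary. ∎

**Table 1.** Suppose $A$ splits into $k$ sets whose indicators lie in $\mathcal V$. Suppose also that $A$ contains $k$ points, no two of which lie in the support of a single member of $\mathcal V_A$.

Taking $k$ times the indicator of a random part gives $\beta(s)\ge k^{s-1}$. Conversely, for any random $v\in\mathcal V_A$ with $\mathbb Ev\le1$, one of the $k$ points has $\Pr(v(a)>0)\le1/k$. Hölder's inequality then gives $\mathbb Ev(a)^s\le k^{s-1}$. So $\Phi(R)=\max(\log k-R,0)$. It remains to find $k$.

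- *Masked chain.* The weights are constants and multiples of point indicators, so $k=|A|$.
- *Gaussian path on the value.* Likelihoods are proportional to $\exp(\theta a-\rho a^2)$ with $\rho\ge0$. A normalized limit can vanish somewhere only if $(\theta,\rho)$ is unbounded. Its support then lies among the maximizers on $\Sigma$ of a nonconstant concave polynomial of degree at most two. These are one point or two neighbours. Indicators of neighbouring pairs do occur, by observing their midpoint with vanishing noise. For a range, $k=\lceil|A|/2\rceil$.
- *Gaussian path on one-hot vectors.* Likelihoods are proportional to $(e^{\theta_a})_a$ with $\theta$ arbitrary. So $\mathcal V=\mathbb R_+^\Sigma$ and $k=1$.
- *Candidate sets.* The state is a set that contains the true value, and contains each other value independently with a common probability. The likelihood of the state $A$ is proportional to $\mathbf 1_A$, so $k=1$. ∎

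**Proposition 4.3(i).** For the upper bound, use (2) and the weight equal to $\Pi$ times the indicator of a uniformly random allowed assignment of the constrained columns.

For the lower bound, let $\pi$ be uniform on those assignments, with the other columns fixed. If $w$ reveals all constrained columns, then $\langle\pi,\min(w,K)\rangle\le K/\Pi$. If $w$ masks a constrained column $j$, then $\langle\pi,w\rangle=\langle\pi_j,w\rangle$, where $\pi_j$ is $\pi$ with column $j$ overwritten by a forbidden value. Averaging over a feasible $w$ gives $1/\kappa_K\le K/\Pi+k\alpha$.

**(ii).** Apart from multiples of point indicators, weights have factors $v_j(a)\propto\exp(\theta_ja-\rho a^2)$ with a common $\rho\ge0$. Let $u$ be uniform on $\{-1,0,1\}$ and let $\pi=\delta_0\otimes u^{\otimes(n-1)}$. Let $\pi'$ be the same law with the first column uniform on $\{\pm1\}$.

If $\rho\le1$, then $\frac12(v_1(1)+v_1(-1))\ge e^{-1}v_1(0)$, so $\langle\pi,w\rangle\le e\langle\pi',w\rangle$.

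For all other weights, every factor satisfies $v(1)v(-1)\le e^{-2}v(0)^2$. This condition is closed and scale-invariant, and it excludes positive constants. By compactness and strict concavity, it implies $\langle u,\sqrt v\rangle\le\beta\langle u,v\rangle^{1/2}$ for some absolute $\beta<1$. Therefore $\langle\pi,\min(w,K)\rangle\le\sqrt K\beta^{n-1}\langle\pi,w\rangle^{1/2}$.

Averaging over a feasible $w$ gives $1/\kappa_K\le e\alpha+\sqrt K\beta^{n-1}\le4\alpha$. ∎

### B.7 Proof of Theorem 5.1

Fix a finite field $\mathbb F$ and a surjection $\psi:\mathbb F\to A$. Let $\pi$ be the image of the uniform law under $\psi$. There is $\delta\in(0,1)$ such that every $v\in\mathcal V$ with $\langle\pi,v\rangle=1$ satisfies

$$v(A^c)\ge\delta\qquad\text{or}\qquad\langle\pi,\sqrt v\rangle\le1-\delta.\tag{7}$$

Otherwise, a limit of counterexamples would lie in $\mathcal V_A$ and give equality in Jensen's inequality. It would then equal $\mathbf 1_A$, contradicting $\mathrm{Cap}(A)>0$.

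**Step 1: the code.** We use the following result of Guruswami and Sudan (2000). For fixed $\mathbb F$ and $\zeta>0$, there are polynomial-time encodable codes $\mathrm{Enc}:\{0,1\}^m\to\mathbb F^n$, with $n=\mathrm{poly}(m)$, that can be list decoded in polynomial time from agreement $(1/|\mathbb F|+\zeta)n$. By padding messages, we may assume $n\ge8m^3$. Take $\zeta=\delta/(4|\mathbb F|^{3/2})$.

We claim that, given functions $f_j:\mathbb F\to[0,\sqrt{|\mathbb F|}]$ with averages $\bar f_j$, we can efficiently compute a list containing every $y$ with

$$\sum_{j=1}^n\big(f_j(\mathrm{Enc}(y)_j)-\bar f_j\big)\ge\delta n/4.\tag{8}$$

The left side equals

$$\sum_{b\in\mathbb F}\int_0^{\sqrt{|\mathbb F|}}\sum_{j:f_j(b)>h}\Big(\mathbf 1[\mathrm{Enc}(y)_j=b]-\frac1{|\mathbb F|}\Big)\,dh.$$

So for some $b$ and $h$ the inner sum is at least $\zeta n$. Consider the word equal to $b$ on $\{j:f_j(b)>h\}$ and to the best constant elsewhere. It agrees with $\mathrm{Enc}(y)$ in at least $(1/|\mathbb F|+\zeta)n$ positions. There are at most $|\mathbb F|^2(n+1)$ words of this form, and we decode them all.

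**Step 2: the distribution.** Name two values of $\Sigma$ as $0$ and $1$. Represent a 3-CNF formula $\phi$ on $m$ variables by one bit for each of the $8\binom m3$ possible clauses. A row consists of a formula, $m$ assignment columns, and $n$ code columns, so $n_m=\Theta(n)$.

Let $U$ be the counting measure on all binary pairs $(\phi,y)$, and let $c(y)=\psi(\mathrm{Enc}(y))\in A^n$. For each $y$, let $\mu_y$ be the counting measure on $\{(\phi,y,c(y)):y\text{ satisfies }\phi\}$. This is a product measure: a clause bit is free if $y$ satisfies the clause, and is $0$ otherwise. With $\varepsilon=e^{-\delta n/2}$ and $M_\pi$ as in B.5, define

$$\mu_*=U\otimes\big(\varepsilon\,\pi^{\otimes n}+\delta^{-1}\varepsilon^{-2}M_\pi\big),\qquad p_m\propto\mu_*+\sum_y\mu_y.$$

The normalizing constant is explicit, because every $y$ satisfies the same number of clauses.

**Step 3: answering calls.** Write the likelihood of a state as $w=w'\otimes w''$, where $w''=\bigotimes_j v_j$ acts on the code columns. If some $\langle\pi,v_j\rangle=0$, then every $\mu_y$ has zero weight and we answer from $\mu_*$.

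Otherwise, rescale so that $\langle\pi,v_j\rangle=1$ for all $j$, and put $\Theta=\varepsilon+\delta^{-1}\varepsilon^{-2}\sum_jv_j(A^c)$. Then

$$\langle\mu_y,w\rangle\le\langle U,w'\rangle\,w''(c(y))=\langle\mu_*,w\rangle\,w''(c(y))/\Theta.$$

Call $y$ *heavy* if $w''(c(y))\ge\varepsilon\Theta$. All other $y$ together contribute at most $2^m\varepsilon\langle\mu_*,w\rangle$. For heavy $y$, the AM–GM inequality gives

$$\frac1n\sum_j\sqrt{v_j(c(y)_j)}\ge(\varepsilon\Theta)^{1/(2n)}.$$

There are two cases.

- If some $v_j(A^c)\ge\delta$, then $\Theta\ge\varepsilon^{-2}$. The right side is at least $1+\delta/4$, while every $\langle\pi,\sqrt{v_j}\rangle\le1$.
- Otherwise, $\Theta\ge\varepsilon$ makes the right side at least $1-\delta/2$, while (7) gives $\langle\pi,\sqrt{v_j}\rangle\le1-\delta$ for every $j$.

In both cases (8) holds with $f_j=\sqrt{v_j\circ\psi}$, which is bounded by $\sqrt{|\mathbb F|}$. Step 1 therefore produces a list containing every heavy $y$.

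Answer the call using $\mu_*$ and the listed $\mu_y$. Their sum consists of polynomially many explicit product measures, so its density, posterior marginals, and posterior samples are efficiently computable. The omitted relative mass is at most $2^m\varepsilon=2^{-\Omega(n)}$. This proves (i).

**Step 4: conditioning finds a witness.** Let $S_\phi$ pin the formula to $\phi$ and require every code column to lie in $A$. On $S_\phi$, the measure $\mu_*$ has mass $2^m\varepsilon$, and each satisfying assignment contributes mass $1$.

If $\phi$ is satisfiable and $m$ is large, a sample within total variation $1/4$ of $p_m^{S_\phi}$ therefore contains a satisfying assignment with probability at least $2/3$. Checking that assignment gives polynomial-size randomized circuits for 3-SAT with one-sided error. Amplifying and then fixing the random bits (Adleman, 1978) yields $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎
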